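\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exple}{Example}[section]

\title{Combination-auctions in which the bids are the virtual values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the weights of a combination-auction be chosen so that, for every regular distribution, the bidders bid their virtual values? For $n\geq3$ risk-neutral, unit-demand bidders with i.i.d.\ private values and $m<n$ units, this is impossible if $m=1$. If $m\geq 2$, exactly one choice works: each winner pays the average of the other winners' bids. Bidding the virtual value is then the only symmetric equilibrium, and it remains so when the units after the second are sold only to positive bids. In that equilibrium, a seller who does not know the distribution earns at least as much from $n$ bidders as Myerson's optimal auction earns from $n-2$, however many units $m\geq2$ she has. No individually rational mechanism in which the bids are always the virtual values can replace $n-2$ by $n-1$.
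\end{abstract}

\noindent\textbf{\textit{key words:}} combination-auctions, $k$-price auctions, virtual values, prior-independent auctions, Bulow--Klemperer theorem

\section{Introduction}

The optimal auction of Myerson \cite{My} serves the bidders whose virtual values $\varphi(v)=v-(1-F(v))/F'(v)$ are highest and positive. The seller can run it only if she knows the distribution $F$ of the valuations. Truthful bids, as in the auction of Vickrey \cite{Vi}, leave her with the task of estimating a density from a few observations.

In a $k$-price auction the bidders do this kind of computation themselves. These auctions were studied by Monderer and Tennenholtz \cite{MT}, Wolfstetter \cite{Wo}, and Nawar and Sen \cite{NS}. In 2018, Mihelich and Shu \cite{MS} expressed the equilibrium bid through the derivatives of the quantile function of $F$. They also introduced combination-auctions, where the price is a weighted average of the ranked bids, and asked which weights make the bid equal to the value. For three bidders and $k=3$, their formula gives the bid $v+F(v)/F'(v)$, which is the virtual cost of a seller with cost $v$. This suggests another question, which seems not to have been asked: \emph{which weights make the bid equal to the virtual value, for every $F$?} With such weights, the optimal reserve would be a bid of zero in every market.

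Selling without knowing $F$ has a long history. In 1996, Bulow and Klemperer \cite{BK} proved that, for regular distributions, the Vickrey auction for $m$ units with $m$ additional bidders earns at least as much as the optimal auction. Babaioff, Feng and Luo \cite{BFL} recently showed how limiting the supply reduces the number of additional bidders needed to come close to the optimum. Segal \cite{Se} and Xie \cite{Xi} set each bidder's price from the truthful bids of the others. This approach meets a statistical limit: Huang, Mansour and Roughgarden \cite{HMR} proved that a price computed from $n$ sampled values can lose a fraction $\Omega(n^{-1/3})$ of the monopoly revenue for regular distributions, and $\Omega(n^{-2/3})$ under a monotone hazard rate. Non-truthful mechanisms can do better than truthful ones, as Feng and Hartline \cite{FH} showed for bidders with budgets. With richer messages, the seller can also draw directly on what the bidders know. Caillaud and Robert \cite{CR} implement the optimal auction exactly by a game in several stages, and Brooks \cite{Br} surveys the bidders' beliefs. Here each bidder submits a single sealed number, and the prices are averages of these numbers.

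We prove three results, for $n\geq 3$ risk-neutral bidders with unit demand and i.i.d.\ private values whose distribution they know. The first answers the question above. With one unit, no weights make the bids equal to the virtual values for all regular $F$. With $2\leq m\leq n-1$ units there is exactly one solution: \emph{each winner pays the average of the other winners' bids} (Theorem~\ref{weights}). For regular $F$, this rule has no other symmetric equilibrium, even in mixed strategies and even when the quantity sold, between $2$ and $n-1$, responds to the bids (Theorem~\ref{solution}).

The second result concerns revenue. Serve the two highest bids in any case, and further bids only if they are positive. For every regular $F$ and every supply $m\geq2$, the symmetric equilibrium earns at least the optimal revenue from $n-2$ bidders (Theorem~\ref{revenue}). Thus the $m$ additional bidders of Bulow and Klemperer become two, and the fraction of the optimal revenue that is lost is at most $2/n$. For fixed $F$ and $m\leq n-1$, the loss is exponentially small in $n$.

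The third result is that the number two, and the guarantee $1-2/n$, are optimal among all individually rational mechanisms in which the bids are the virtual values for every regular $F$, with arbitrary allocation and payment rules (Theorem~\ref{two}).

These guarantees have a cost. Bids and prices may be negative, and, as in a third-price auction, a winner may pay more than his value, although his expected payoff is nonnegative. We do not exclude asymmetric equilibria.

Section~2 gives the model and computes a bidder's payoff. Section~3 solves the equilibrium and derives the revenue bounds, with examples. Section~4 determines the possible weights and proves the lower bound.

\section{Problem formulation and assumptions}

There are $n\geq3$ risk-neutral bidders, each of whom wants one unit of a good. We assume throughout:
\begin{enumerate}
\item The valuations $V_1,\dots,V_n$ are private, independent, and have the same distribution function $F$, known to the bidders.
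\item $F$ is continuous, has a finite mean, and its support is an interval of $\mathbb{R}^+$.
\end{enumerate}
For $0<s\leq1$, put $Q(s)=F^{-1}(1-s)$ and $R(s)=sQ(s)$. The function $Q$ is continuous and strictly decreasing, and $R(0+)=0$. We call $F$ \emph{regular} if $R$ is strictly concave. The virtual value is then
\[
\varphi(v)=R'(1-F(v)).
\]
It is defined outside a countable set, and it equals $v-(1-F(v))/F'(v)$ where $F$ has a positive derivative. We write $R^*=\max R$, and $r$ for the monopoly price, which is the value of $Q$ at the maximum of $R$.

Price is the average of marginal revenue, as in Bulow and Roberts \cite{BR}:
\begin{equation}\label{average}
Q(s)=\frac1s\int_0^sR'(u)\,du .
\end{equation}
In particular $\E\varphi(V)=Q(1)\geq0$. Conversely, let $G$ be an atomless law with compact support and nonnegative mean, and let $\beta$ be its decreasing quantile function. Then $Q(s)=s^{-1}\int_0^s\beta$ defines a regular $F$ whose virtual value has law $G$. The valuation whose virtual value is $b$ is
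\begin{equation}\label{barycentre}
v_G(b)=\E[B\mid B>b],\qquad B\sim G .
\end{equation}

Strategies may be mixed, and bids are required to have a finite mean, so that payoffs are defined. In an equilibrium, each bid is almost surely a best response. Equilibria that agree almost surely are identified. We use the revenue equivalence theorem in the following standard form \cite{My,BR}.

\begin{thm}[Myerson]\label{RET}
In an equilibrium of any mechanism, let $x_i(v)$ and $p_i(v)$ be the probability of winning and the expected payment of bidder $i$ with valuation $v$. Outside a null set of valuations, $x_i$ is nondecreasing and $dp_i=v\,dx_i$. If $F$ is regular and the payoffs $vx_i(v)-p_i(v)$ are nonnegative, the expected revenue is at most the expected sum of the winners' virtual values. The optimal revenue from $n$ bidders and $m$ units is then
\[
\OPT(n,m)=\E\sum_{k\leq\min(m,n)}\varphi_{(k)}^+,
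\]
where $\varphi_{(1)}\geq\dots\geq\varphi_{(n)}$ are the ranked virtual values.
\end{thm}

\subsection{Cross-average auctions and their payoffs}

Fix a schedule
\[
-\infty=c_1=c_2\leq c_3\leq\dots\leq c_n=+\infty .
\]
In the \emph{cross-average auction} with this schedule, each bidder submits a real number. The bids are ranked in decreasing order, with ties broken uniformly at random. The bidder in place $k$ wins a unit if and only if his bid exceeds $c_k$. Each winner pays the average of the bids of the other winners, and losers pay nothing.

The winners occupy the first places, and there are between $2$ and $n-1$ of them. The payments add up to the sum of the winning bids. Two schedules will matter most.
\begin{itemize}
\item Taking $c_k=-\infty$ for $k\leq m$ and $c_k=+\infty$ for $k>m$ sells exactly $m$ units, where $2\leq m\leq n-1$.
\item For $m\geq2$, taking $c_k=0$ for $3\leq k\leq\min(m,n-1)$ and $c_k=+\infty$ for larger $k$ defines the auction $\mathcal A(n,m)$. It sells at most $m$ units.
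\end{itemize}

Suppose that the $n-1$ rivals of a bidder bid independently according to an integrable law $G$, which may have atoms. Let $\beta$ be its nonincreasing quantile function on $(0,1)$, and put
\[
\pi(t)=\frac1t\int_0^t\beta(u)\,du,\qquad s_1(b)=G((b,\infty)),\qquad s_2(b)=G([b,\infty)),\qquad \sigma_k=G((c_k,\infty)).
\]
The function $\pi$ is continuous and nonincreasing, and $1=\sigma_1=\sigma_2\geq\dots\geq\sigma_n=0$.

\begin{lemma}\label{payoff}
There is a probability measure $\nu$ on $(0,1)$, which charges every open interval and has no atom outside $\{\sigma_k\}$, such that the payoff of the bid $b$ for the valuation $v$ is
\begin{equation}\label{U}
\int (v-\pi(t))\,\omega_b(t)\,d\nu(t).
\end{equation}
Here $\pi$ is $\nu$-integrable, and $\omega_b(t)\in[0,1]$ is nondecreasing in $b$. It equals $0$ for $t<s_1(b)$ and $1$ for $t>s_2(b)$. If $s_1(b)<s_2(b)$, it increases linearly from $0$ to $1$ on $[s_1(b),s_2(b)]$.
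\end{lemma}

\begin{proof}
Give a bid $b$ a \emph{position} $u$, drawn uniformly from $[s_1(b),s_2(b)]$, independently for each bidder. The rivals' positions $U_j$ are independent and uniform on $(0,1)$, and their bids are $\beta(U_j)$. Almost surely no two positions coincide, and ranking by increasing position is ranking by decreasing bid with uniform tie-breaking. Moreover, $u<\sigma_k$ implies $b>c_k$, and $u>\sigma_k$ implies $b\leq c_k$.

Let $U_{(1)}<\dots<U_{(n-1)}$ be the rivals' positions. The indices $k$ with $U_{(k)}<\sigma_{k+1}$ form an initial segment $\{1,\dots,K\}$, and $1\leq K\leq n-2$. Define
\[
T=\min(U_{(K+1)},\sigma_{K+1}),
\]
so that $U_{(K)}<T<1$. Let our bidder bid $b$ and have position $u$.
\begin{itemize}
\item If $u<T$, his place is at most $K+1$ and $u<\sigma_{K+1}$. He wins.
\item If $u>U_{(K+1)}$, his place is at least $K+2$ and $u>U_{(K+1)}\geq\sigma_{K+2}$. He loses.
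\item If $T\leq u<U_{(K+1)}$, then $T=\sigma_{K+1}$ and his place is $K+1$. He loses if $u>T$. If $u=T$, he wins exactly when $b>c_{K+1}$.
\end{itemize}
When he wins, the rivals ahead of him win too, and they are among the first $K$. The $k$-th rival, if he is behind our bidder, is in place $k+1$, and so wins exactly when $k\leq K$. Hence the other winners are always the first $K$ rivals, and the price does not depend on $b$.

The event $\{K=k\}$ is $\{U_{(k)}<\sigma_{k+1},\ U_{(k+1)}\geq\sigma_{k+2}\}$. Given $U_{(k+1)}$, the $k$ smaller positions form an independent uniform sample of $(0,U_{(k+1)})$. Given also $K=k$, they form an independent uniform sample of $(0,T)$. So, given $K$, $U_{(K+1)}$ and $u$, the outcome for our bidder is determined, and the expected price is $\pi(T)$. This proves \eqref{U}, with $\nu$ the law of $T$ and
\[
\omega_b(t)=\Prob(u<t)+\Prob(u=t)\,\Prob(c_{K+1}<b\mid T=t).
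\]
The stated properties of $\omega_b$ follow from this formula. Integrability holds because the price is bounded in absolute value by $\sum_j|\beta(U_j)|$.

Finally, if $2\leq k\leq n-1$ and $U_{(k)}\in(\sigma_{k+1},\sigma_k)$, then $T=U_{(k)}$. These intervals cover $(0,1)$ up to finitely many points, so $\nu$ charges every open interval. Since $T$ is always one of the $U_{(k)}$ or one of the $\sigma_k$, it has no atom outside $\{\sigma_k\}$.
\end{proof}

\section{Analysis of equilibrium}

We first find all symmetric equilibria of cross-average auctions. We then compare their revenue with the optimum and give examples.

\subsection{Solution of the equilibrium}

\begin{thm}\label{solution}
A cross-average auction has a symmetric equilibrium if and only if $F$ is regular. This equilibrium is then unique among symmetric equilibria, pure or mixed. For every $n\geq3$ and every schedule, it is
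\[
g(v)=\varphi(v),
\]
and it gives a nonnegative expected payoff to almost every valuation.
\end{thm}

\begin{proof}
\emph{Existence.} Let $F$ be regular and let the rivals bid their virtual values. These are integrable, since $R$ has bounded variation. Then $\beta=R'$, the law $G$ has no atom, and $\pi=Q$ by \eqref{average}. For $v=Q(s)$, the factor $v-Q(t)$ in \eqref{U} has the sign of $t-s$. The bid $R'(s)$ has $\omega(t)=1$ for $t>s$ and $\omega(t)=0$ for $t<s$. It therefore maximizes the integrand at every $t$, and its payoff is nonnegative.

\medskip
\emph{There are no ties.} Consider any symmetric equilibrium, with bid law $G$. Suppose that $b$ is an atom of $G$, and write $s_1=s_1(b)<s_2=s_2(b)$. Let $\omega_{b+}$ and $\omega_{b-}$ be the monotone limits of $\omega_{b'}$ as $b'\downarrow b$ and $b'\uparrow b$. The first is $0$ on $(0,s_1)$ and $1$ on $(s_1,1)$. The second is $0$ on $(0,s_2)$ and $1$ on $(s_2,1)$. By dominated convergence, a best response earns at least the value of \eqref{U} for either limit.

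Suppose first that $s_1=0$. Then $\pi=b$ on $(0,s_2]$. The functions $\omega_{b+}-\omega_b$ and $\omega_b-\omega_{b-}$ are nonnegative, vanish beyond $s_2$, and have positive integrals. So a valuation for which $b$ is a best response satisfies both $v\leq b$ and $v\geq b$. This is impossible on a set of positive probability, because $F$ is continuous.

Suppose now that $s_1>0$. On $[s_1,s_2)$ we have $\pi(t)=b+t^{-1}\int_0^{s_1}(\beta-b)$, which is strictly decreasing. Thus
\[
\eta:=\int(\pi(s_1)-\pi)\,(\omega_{b+}-\omega_b)\,d\nu>0 .
\]
Let $b'\leq b$ be a best response for $v$, and put $\Delta=\omega_{b+}-\omega_{b'}$. Then $\Delta\geq\omega_{b+}-\omega_b\geq0$, and $\Delta$ vanishes on $(0,s_1)$. Optimality gives $\int(v-\pi)\Delta\,d\nu\leq0$. Hence
\[
(\pi(s_1)-v)\int\Delta\,d\nu\ \geq\ \int(\pi(s_1)-\pi)\Delta\,d\nu\ \geq\ \eta ,
\]
and so $v\leq\pi(s_1)-\eta$.

On the other hand, $G$-almost every $b'>b$ has $s_1(b')<s_1$. For such a bid, $\omega_{b'}-\omega_{b+}$ is nonnegative, has a positive integral, and vanishes beyond $s_1$. Since $\pi\geq\pi(s_1)$ on $(0,s_1]$, the bid $b'$ can be a best response only for $v\geq\pi(s_1)$.

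Bids at most $b$ and bids above $b$ both have positive probability. So $F$ has mass on each side of $(\pi(s_1)-\eta,\pi(s_1))$ and none inside. This contradicts the assumption that its support is an interval.

\medskip
\emph{Identification of the bid.} Since $G$ has no atom, every $u\in(0,1)$ is the position of some bid, and the position $U$ of the equilibrium bid is uniform. For $u\notin\{\sigma_k\}$, the payoff at position $u$ is $\int_{(u,1)}(v-\pi)\,d\nu$. Recall that $\pi$ is continuous and that $\nu$ charges every interval. If $v>\pi(u)$, a slightly smaller position is strictly better. If $v<\pi(u)$, a slightly larger one is. Thus $V=\pi(U)$ almost surely.

As $\pi$ is continuous and nonincreasing, it follows that $\pi=Q$, that is, $R(s)=\int_0^s\beta$. The function $\beta$ is strictly decreasing because $G$ has no atom. So $F$ is regular. Finally $U=1-F(V)$, and the bid is $\beta(U)=\varphi(V)$.
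\end{proof}

Participation in $\mathcal A(n,m)$ can be made voluntary. Allow abstention, and give the units away when at most two bidders take part. If the rivals abstain with positive probability, the payoff of a bid $b\to-\infty$ tends to $v$ times the probability that at most one rival takes part. This limit is positive for $v>0$. So nobody abstains in a symmetric equilibrium, and Theorem~\ref{solution} still holds.

\subsection{Revenue}

In the equilibrium of Theorem~\ref{solution}, the revenue equals the sum of the winners' virtual values at every profile of valuations. The auction $\mathcal A(n,m)$ maximizes this sum among the sets of $2$ to $\min(m,n-1)$ bidders.

\begin{thm}\label{revenue}
Let $F$ be regular, $n\geq3$ and $m\geq2$. The expected revenue $\Rev$ of $\mathcal A(n,m)$ in its symmetric equilibrium satisfies
\begin{equation}\label{BKtwo}
\Rev\ \geq\ \OPT(n-2,m)\ \geq\ \Big(1-\frac2n\Big)\OPT(n,m).
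\end{equation}
If $m\leq n-1$, then also
\begin{equation}\label{loss}
\OPT(n,m)-\Rev=\E\big[\varphi_{(1)}^-+\varphi_{(2)}^-\big]\ \leq\ R^*\min\big\{2,\ n(n-1)F(r)^{n-2}\big\}.
\end{equation}
\end{thm}

\begin{proof}
For the first inequality we use Kirkegaard's argument \cite{Ki} for the Bulow--Klemperer theorem. Take the winners of the optimal auction among the bidders $1,\dots,n-2$. If there is only one, add bidder $n$. If there is none, add bidders $n-1$ and $n$. The resulting set has between $2$ and $\min(m,n-1)$ members. Whether a bidder is added is independent of his virtual value, whose mean is nonnegative. So the expected sum of the virtual values in this set is at least $\OPT(n-2,m)$, and $\mathcal A(n,m)$ does at least as well.

For the second inequality, take the optimal winners among all $n$ bidders and keep those among the first $n-2$. By symmetry, this keeps a fraction $1-2/n$ of the expected sum of their virtual values.

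If $m\leq n-1$, then $\Rev=\E[\varphi_{(1)}+\varphi_{(2)}+\sum_{k=3}^m\varphi_{(k)}^+]$, which gives the equality in \eqref{loss}. We have $\E\varphi(V)^-=R^*-R(1)\leq R^*$. The bound $2R^*$ follows from $\varphi_{(1)}^-+\varphi_{(2)}^-\leq\varphi(V_1)^-+\varphi(V_2)^-$. Finally, a bidder with a negative virtual value is in the first two places only if at most one rival has a valuation above $r$. This event is independent of his own valuation and has probability at most $(n-1)F(r)^{n-2}$. Summing over the $n$ bidders gives the other bound.
\end{proof}

Under a monotone hazard rate, $F(r)\leq1-1/e$ (see \cite[Lemma 2.1]{HMR}). The relative loss in \eqref{loss} is then exponentially small uniformly in $F$.

\subsection{Examples}

\begin{exple}[Two units]
The two highest bidders win, and each pays the bid of the other. For exponential valuations with mean $\mu$, the equilibrium is $g(v)=v-\mu$.
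\end{exple}

\begin{exple}[Uniform distribution]
For $F(v)=v$ on $[0,1]$, the equilibrium is $g(v)=2v-1$. For $m\leq n-1$, the loss in \eqref{loss} is
\[
2\int_0^{1/2}\big(2a^n+na^{n-1}(1-a)\big)\,da=\frac{n+4}{n+1}\,2^{-n}.
\]
With $n=10$ and $m=9$, the optimal revenue is about $2.4999$ and $\mathcal A(10,9)$ earns about $2.4987$. The Vickrey auction without reserve earns $9/11$.
\end{exple}

\begin{exple}[Heavy tails]
Let $Q(s)=s^{-\gamma}-1$ with $0<\gamma<1$. The equilibrium is $g(v)=(1-\gamma)v-\gamma$. As $\gamma\to1$, we have $R^*\to1$ and $F(r)\to1$. Hence $\OPT(n,m)\to n$, since it lies between $nR^*F(r)^{n-1}$ and $nR^*$. For $m\leq n-1$, the Vickrey revenue $m\,\E V_{(m+1)}$ tends to $n-m$, so the Vickrey auction does need $m$ additional bidders. By \eqref{BKtwo}, the revenue of $\mathcal A(n,m)$ is at least $n-2-o(1)$.
\end{exple}

\section{Virtually truthful auctions}

Call a mechanism with real bids \emph{virtually truthful} if, for every regular $F$, bidding $\varphi(v)$ is an equilibrium. We first find the combination-auctions with this property. We then show that no mechanism with this property has a better guarantee than \eqref{BKtwo}.

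\subsection{Weights of a virtually truthful combination-auction}

In a \emph{combination-auction with $m$ units}, where $1\leq m\leq n-1$, the $m$ highest bidders win. The winner in place $i$ pays $\sum_{k=1}^n\alpha_{ik}b_{(k)}$, where $b_{(1)}\geq\dots\geq b_{(n)}$ are the bids, and losers pay nothing. We allow arbitrary real weights. The auctions of \cite{MS} are those with $m=1$ and nonnegative weights of sum one. Uniform-price and pay-as-bid auctions are also included.

\begin{thm}\label{weights}
A combination-auction with $m$ units, $1\leq m\leq n-1$, is virtually truthful if and only if $m\geq2$ and
\[
\alpha_{ik}=\frac1{m-1}\quad\text{for }k\leq m,\ k\neq i,\qquad\alpha_{ik}=0\quad\text{otherwise}.
\]
\end{thm}

\begin{proof}
These weights are virtually truthful by Theorem~\ref{solution}. Conversely, consider a virtually truthful combination-auction. Let $\beta$ be continuous, positive and strictly decreasing on $[0,1]$, and let $Q(s)=s^{-1}\int_0^s\beta$. The valuation $Q(s)$ bids $\beta(s)$, and its expected payment is
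\begin{equation}\label{pay1}
p(s)=D(s)\beta(s)+\int_0^1\kappa(s,u)\beta(u)\,du .
\end{equation}
Counting the rivals in each interval gives
\begin{align*}
D(s)&=\sum_{i\leq m}\alpha_{ii}\binom{n-1}{i-1}s^{i-1}(1-s)^{n-i},\\
\kappa(s,u)&=\sum_{k<i\leq m}\alpha_{ik}\,\frac{(n-1)!\;u^{k-1}(s-u)^{i-k-1}(1-s)^{n-i}}{(k-1)!\,(i-k-1)!\,(n-i)!}&&(u<s),\\
\kappa(s,u)&=\sum_{i\leq m,\ k>i}\alpha_{ik}\,\frac{(n-1)!\;s^{i-1}(u-s)^{k-i-1}(1-u)^{n-k}}{(i-1)!\,(k-i-1)!\,(n-k)!}&&(u>s).
\end{align*}
In each line the terms are distinct Bernstein polynomials of the same degree, so they are linearly independent. Thus $D$ and $\kappa$ determine the weights.

The function $p$ is continuous and $p(1)=0$. The probability of winning at $s$ is $\int_s^1\rho$, where $\rho(t)=m\binom{n-1}{m}t^{m-1}(1-t)^{n-1-m}$ is the density of the $m$-th position among the rivals. By Theorem~\ref{RET},
\begin{equation}\label{pay2}
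p(s)=\int_s^1Q(t)\rho(t)\,dt=\int_0^1\beta(u)\left(\int_{\max(s,u)}^1\frac{\rho(t)}{t}\,dt\right)du .
\end{equation}
Every $C^1$ function on $[0,1]$ is a difference of two admissible functions $\beta$. Comparing \eqref{pay1} and \eqref{pay2} therefore gives, for $s\in(0,1)$ and $u\neq s$,
\[
D(s)=0,\qquad\kappa(s,u)=\int_{\max(s,u)}^1\frac{\rho(t)}{t}\,dt .
\]
If $m=1$, the right-hand side is unbounded as $(s,u)\to(0,0)$, while $\kappa$ is bounded. So there is no solution. If $m\geq2$, there is at most one, and we already have one.
\end{proof}

\subsection{Two additional bidders are necessary}

A \emph{mechanism} for $n$ bidders is now any family of Borel functions $X_i:\mathbb R^n\to[0,1]$ and $P_i:\mathbb R^n\to\mathbb R$, with $P_i$ bounded on bounded sets. They give bidder $i$'s probability of receiving a unit and his expected payment, as functions of the bids. Losers may pay or be paid, and there is no limit on the supply. A virtually truthful mechanism is \emph{individually rational} if, for every regular $F$, almost every valuation has a nonnegative expected payoff. We write $\Rev$ for its expected revenue when the bids are the virtual values.

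\begin{thm}\label{two}
For every individually rational, virtually truthful mechanism with $n\geq3$ bidders, and all $n',m\geq1$,
\[
\inf_{F\text{ regular}}\ \frac{\Rev}{\OPT(n',m)}\ \leq\ \frac{n-2}{n'} .
\]
In particular, no such mechanism always earns $\OPT(n-1,m)$. For $m\geq2$, the guarantee $1-2/n$ of $\mathcal A(n,m)$ against $\OPT(n,m)$ is the best possible in this class.
\end{thm}

Relabelling the bidders uniformly at random preserves virtual truthfulness, individual rationality and revenue. We may therefore assume that the mechanism is symmetric. Let $x(b;H_1,\dots,H_{n-1})$ and $p(b;H_1,\dots,H_{n-1})$ be the probability of winning and the expected payment for the bid $b$, when the rivals' bids are independent with laws $H_1,\dots,H_{n-1}$. These functions are symmetric and multilinear in the $H_j$. Functions of $b$ are identified when they agree almost everywhere, and $d$ denotes the distributional derivative in $b$.

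The next lemma rests on a constraint familiar from unbiased estimation \cite{Ha}: an expectation over finitely many bids is a polynomial in their law. The valuation \eqref{barycentre}, by contrast, is a ratio.

\begin{lemma}\label{divisible}
Consider a symmetric, virtually truthful mechanism. Let $H_1,\dots,H_{n-2},H,A$ be uniform laws on compact intervals. Let $J$ be a bounded open interval that lies to the right of the supports of $H_1,\dots,H_{n-2}$ and to the left of the support of $A$. Then the two functions below have bounded variation on $J$, and on $J$
\[
dx(b;H_1,\dots,H_{n-2},H)=H((b,\infty))\ dx(b;H_1,\dots,H_{n-2},A).
\]
\end{lemma}

\begin{proof}
Let $A'$ be a uniform law to the right of $J$, whose mean is positive and differs from that of $A$. Let $Z$ be the uniform law on a compact interval $I$ that contains $J$ and all these supports. For $t\in\mathbb R^{n+2}$, let $G_t$ be the linear combination of $H_1,\dots,H_{n-2},H,A,A',Z$ with coefficients $t$. Put
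\[
x_t(b)=x(b;G_t,\dots,G_t),\quad p_t(b)=p(b;G_t,\dots,G_t),\quad L_b(t)=G_t((b,\infty)),\quad M_b(t)=\int_{(b,\infty)}y\,dG_t(y).
\]
The first two are homogeneous polynomials of degree $n-1$ in $t$, and the last two are linear forms.

Let $\mathcal C$ be the nonempty open cone of those $t$ that have positive coordinates and satisfy $\int y\,dG_t>0$. For $t\in\mathcal C$, the normalization of $G_t$ has a positive density on $I$, and it is the law of the virtual value of a regular distribution. By \eqref{barycentre}, the valuation that bids $b$ is $M_b(t)/L_b(t)$. By Theorem~\ref{RET}, $x_t$ and $p_t$ have bounded variation on $J$, and
\begin{equation}\label{LM}
L_b(t)\,dp_t(b)=M_b(t)\,dx_t(b).
\end{equation}

By polynomial interpolation, each coefficient of $x_t$ or $p_t$ is a fixed linear combination of the values of that polynomial at finitely many points of $\mathcal C$. So all the coefficients have bounded variation on $J$. Choose a finite measure $\mu$ on $J$ that dominates their derivatives. Then $dx_t=\dot x_b(t)\,d\mu(b)$ and $dp_t=\dot p_b(t)\,d\mu(b)$, where $\dot x_b$ and $\dot p_b$ are polynomials in $t$. Applying \eqref{LM} at the rational points of $\mathcal C$ shows that, for $\mu$-almost every $b$,
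\[
L_b\,\dot p_b=M_b\,\dot x_b\quad\text{as polynomials on }\mathbb R^{n+2}.
\]
For $b\in J$, the forms $L_b$ and $M_b$ are linearly independent, as their coefficients on $A$ and $A'$ show. Hence $\dot x_b$ vanishes on the hyperplane $L_b=0$.

This hyperplane contains the coefficient vector of
\[
t_1H_1+\dots+t_{n-2}H_{n-2}+\theta\big(H-H((b,\infty))A\big)
\]
for all real $t_1,\dots,t_{n-2},\theta$. At this vector, the coefficient of $t_1\cdots t_{n-2}\theta$ in $\dot x_b$ is $(n-1)!$ times the difference between the $\mu$-densities of the two sides of the stated identity. This difference is therefore zero.
\end{proof}

To prove the theorem, we find a distribution on which the mechanism serves the second-highest bid almost as often as the highest. We use Ramsey's theorem to make the mechanism nearly ordinal, an idea used for stopping problems by Correa, D\"utting, Fischer and Schewior \cite{CDFS}.

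\begin{proof}[Proof of Theorem~\ref{two}]
Fix $\epsilon\in(0,1)$. Choose disjoint nondegenerate compact intervals $I_1<I_2<\cdots$ in $[-1-\epsilon,-1]$, and let $H_j$ be uniform on $I_j$. For a set $S$ of $n-2$ indices, write $H_S$ for the list $(H_i)_{i\in S}$.

\medskip
\emph{The highest and the second-highest bid.} Let $j>\max S$. Apply Lemma~\ref{divisible} with $H=H_j$, $J=(\max I_j,C)$ and $A$ uniform on $[C,C+1]$, for arbitrary $C>0$. It shows that there is a constant $w(S,j)\in[0,1]$ such that
\begin{equation}\label{first}
x(b;H_S,H_j)=w(S,j)\quad\text{for almost every }b>\max I_j .
\end{equation}
Now let $A$ be uniform on $[0,1]$, and put
\[
\zeta(b)=x(b;H_S,A),\qquad z(S,j)=\int\zeta\,dH_j\in[0,1].
\]
For $\max S<j<k$, apply the lemma with $H=H_k$ and $J=(\max I_{\max S},0)$. Integrate from $b\in I_j$ to a point to the right of $I_k$. By \eqref{first} and Fubini's theorem, for almost every such $b$,
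\[
w(S,k)-x(b;H_S,H_k)=\int_{(b,0)}H_k((y,\infty))\,d\zeta(y)=z(S,k)-\zeta(b).
\]
Averaging over $b$ gives
\begin{equation}\label{second}
\int x(b;H_S,H_k)\,dH_j(b)=w(S,k)-z(S,k)+z(S,j).
\end{equation}

\medskip
\emph{A distribution on which they are treated alike.} Colour each set $S\cup\{j\}$ of $n-1$ indices, where $j$ is the largest, by the pair $(\lfloor w(S,j)/\epsilon\rfloor,\lfloor z(S,j)/\epsilon\rfloor)$. There are finitely many colours. By Ramsey's theorem \cite{Ra}, there is a set of $N\geq n^2/\epsilon$ indices all of whose subsets of size $n-1$ have the same colour. On these subsets, $w\in[w_0,w_0+\epsilon)$ for some $w_0\in[0,1]$, and any two values of $z$ differ by less than $\epsilon$.

Let $G^-$ be the average of the $N$ corresponding laws $H_j$. With probability at least $1-\epsilon$, $n$ independent draws from $G^-$ fall in distinct intervals. Given these intervals, the highest bidder wins with probability at least $w_0$, by \eqref{first}. The second-highest wins with probability at least $w_0-\epsilon$, by \eqref{second}. We obtain two facts.
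\begin{itemize}
\item[(a)] If all $n$ bids are drawn from $G^-$, the expected number of units sold is at least $(1-\epsilon)(2w_0-\epsilon)^+\geq2w_0-3\epsilon$.
\item[(b)] Against $n-1$ bids drawn from $G^-$, almost every positive bid wins with probability at most $w_0+2\epsilon$. This again follows from \eqref{first}.
\end{itemize}

\medskip
\emph{Adding rare high bids.} For large $\Lambda$, let $\tau=(1+\epsilon)/\Lambda$ and $G=(1-\tau)G^-+\tau G^+$, where $G^+$ is uniform on $[\Lambda,\Lambda+1]$. The law $G$ is atomless, has compact support and has positive mean. So it is the law of the virtual value of a regular $F$.

By Theorem~\ref{RET}, $\Rev$ is at most the expected sum of the winning bids. A positive bid is at most $\Lambda+1$, and by (b) it wins with probability at most $w_0+2\epsilon+n\tau$. A negative bid is at most $-1$. We count negative winning bids only on the event that all $n$ bids are negative, and use (a). This gives
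\[
\Rev\ \leq\ n\tau(\Lambda+1)(w_0+2\epsilon+n\tau)-(1-\tau)^n(2w_0-3\epsilon).
\]
As $\Lambda\to\infty$, the right-hand side tends to
\[
n(1+\epsilon)(w_0+2\epsilon)-2w_0+3\epsilon\ \leq\ (n-2)w_0+6n\epsilon\ \leq\ n-2+6n\epsilon .
\]
Meanwhile $\OPT(n',m)\geq\Lambda(1-(1-\tau)^{n'})$, which tends to $n'(1+\epsilon)$. The infimum in the theorem is thus at most $(n-2+6n\epsilon)/n'$. Letting $\epsilon\to0$ proves the bound.

Finally, $\mathcal A(n,m)$ is virtually truthful and individually rational by Theorem~\ref{solution}. It attains the bound for $n'=n$ and $n'=n-2$ by Theorem~\ref{revenue}.
\end{proof}

\section{Conclusion}

For i.i.d.\ regular valuations, charging each winner the average of the other winners' bids makes the virtual value the only symmetric equilibrium bid, and no other combination-auction is virtually truthful. The seller can then apply Myerson's reserve rule to every unit after the second without knowing the distribution. This costs her at most two bidders, and every individually rational, virtually truthful mechanism costs as much in the worst case. The following questions remain open.
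\begin{enumerate}
\item Does $\mathcal A(n,m)$ have asymmetric equilibria? If so, does a bound like \eqref{BKtwo} hold in all of them?
\item For irregular $F$, cross-average auctions have no symmetric equilibrium. Can the treatment of ties be changed so that the bidders bid their ironed virtual values?
\item If the bids need not be the virtual values, is there an auction with prices linear in the ranked bids and a unique symmetric equilibrium that needs only one additional bidder for every $m$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BFL} M. Babaioff, Y. Feng and Z. Luo. Strengthening Bulow-Klemperer-style results for multi-unit auctions. arXiv:2602.11959, 2026.
\bibitem{Br} B. Brooks. Surveying and selling: belief and surplus extraction in auctions. Working paper, 2013.
\bibitem{BK} J. Bulow and P. Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86:180--194, 1996.
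\bibitem{BR} J. Bulow and J. Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97:1060--1090, 1989.
\bibitem{CR} B. Caillaud and J. Robert. Implementation of the revenue-maximizing auction by an ignorant seller. \emph{Review of Economic Design}, 9:127--143, 2005.
\bibitem{CDFS} J. Correa, P. D\"utting, F. Fischer and K. Schewior. Prophet inequalities for i.i.d.\ random variables from an unknown distribution. In \emph{Proceedings of EC}, 2019.
\bibitem{FH} Y. Feng and J. Hartline. An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). In \emph{Proceedings of FOCS}, 2018.
\bibitem{Ha} P. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17:34--43, 1946.
\bibitem{HMR} Z. Huang, Y. Mansour and T. Roughgarden. Making the most of your samples. \emph{SIAM Journal on Computing}, 47:651--674, 2018. arXiv:1407.2479.
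\bibitem{Ki} R. Kirkegaard. A short proof of the Bulow-Klemperer auctions vs.\ negotiations result. \emph{Economic Theory}, 28:449--452, 2006.
\bibitem{MS} M. Mihelich and Y. Shu. $k$-price auctions and combination-auctions. arXiv:1810.03494, 2018.
\bibitem{MT} D. Monderer and M. Tennenholtz. $k$-price auctions. \emph{Games and Economic Behavior}, 31:220--244, 2000.
\bibitem{My} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.
\bibitem{NS} A.-H. Nawar and D. Sen. $k$th price auctions and Catalan numbers. arXiv:1808.05996, 2018.
\bibitem{Ra} F. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30:264--286, 1930.
\bibitem{Se} I. Segal. Optimal pricing mechanisms with unknown demand. \emph{American Economic Review}, 93:509--529, 2003.
\bibitem{Vi} W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16:8--37, 1961.
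\bibitem{Wo} E. Wolfstetter. Third- and higher-price auctions. In \emph{Beitr\"age zur Mikro- und zur Makro\"okonomik}, pages 495--503. Springer, 2001.
\bibitem{Xi} H. Xie. Finite-sample average bid auction. arXiv:2008.10217, 2020.
\end{thebibliography}

\end{document}
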